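# Thompson Sampling for Linearly Constrained Bandits: A Short Proof of the Regret and Violation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-armed bandits in which reward is maximized subject to a lower bound on the frequency of successful rounds. For the Thompson Sampling algorithm LinConTS, Saxena, Gonzalez and Jaldén (2020) bounded the regret and the constraint violation by a logarithmic term plus a term of order $\sqrt T$. We give a short proof of both bounds that uses no result from the bandit literature. The proof shows more: with $N$ arms, the expected numbers of plays stay within $O(N\log T)$ of the optimal allocation, so both metrics are logarithmic. It combines a first-order expansion of the linear program, an exact formula for the mean of a likelihood ratio, and Wald's identity.

## 1 Introduction

In a multi-armed bandit (MAB), an agent repeatedly chooses among $N$ arms with unknown reward distributions and tries to collect as much reward as possible in $T$ rounds. Some applications also require that enough rounds succeed. A publisher may need a minimum click-through rate, and a wireless link may need a minimum packet success rate. The best stationary policy is then typically a mixture of two arms, found by a linear program (LP).

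Thompson Sampling (TS) acts as if a draw from the posterior were the truth. Without constraints, its regret is logarithmic (Kaufmann et al., 2012; Agrawal and Goyal, 2013). For the constrained problem, Saxena et al. (2020) introduced LinConTS, which solves the LP at the sampled parameters in every round. Their analysis has two parts. Suboptimal arms are handled by a system of thresholds and three lemmas of Agrawal and Goyal, one of which needs sharp estimates of partial binomial sums. Optimal arms are handled through results of Ferreira et al. (2018), at a cost of order $\sqrt T$. A logarithmic bound for the second part was claimed in the first version of that paper and later withdrawn.

In this paper, we derive their regret and violation theorems from a single estimate,
$$\sum_i\big|\,\mathbb E[\text{number of plays of arm } i]-Tx_i^*\,\big|\le CN\log T,$$
where $x^*$ is the optimal mixture. This also establishes the logarithmic rate that was withdrawn. The whole proof is in Sections 3.3–3.5, and it does not use the appendices.

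*Proof technique:* The sampled LP solution equals $x^*$ plus a linear function of the sampling errors of the two optimal arms. The remainder is controlled by the squared errors and by the weight on overestimated suboptimal arms. We show that these sum to $O(N\log T)$ in expectation, using a likelihood ratio identity in place of binomial sums. The linear term has size $t^{-1/2}$ in round $t$, but by Wald's identity its mean almost vanishes.

## 2 Problem Formulation

Arm $i\in\{1,\dots,N\}$ has an unknown success probability $\mu_i$ and pays a known amount $r_i\in(0,1]$ on success. All outcomes are independent. For a required success rate $\eta$, the benchmark is
$$LP(\mu):\quad\text{maximize }\sum_i x_ir_i\mu_i\quad\text{subject to}\quad x\cdot\mu\ge\eta,\quad \sum_ix_i=1,\quad x\ge0 .$$

*Stationary optimal policy:* We write $x^*$ for the solution of $LP(\mu)$ and $r^*$ for its value.

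*Assumptions:* These are the assumptions of Saxena et al. The solution is supported on two arms, labelled so that $0<\mu_1<\eta<\mu_2\le1$ and $r_1\mu_1>r_2\mu_2$. The primal and dual solutions are
$$x_1^*=\frac{\mu_2-\eta}{\mu_2-\mu_1},\quad x_2^*=\frac{\eta-\mu_1}{\mu_2-\mu_1},\quad \lambda^*=\frac{r_1\mu_1-r_2\mu_2}{\mu_2-\mu_1},\quad \nu^*=\frac{(r_1-r_2)\mu_1\mu_2}{\mu_2-\mu_1}.\tag{1}$$
The index $a$ always denotes an optimal arm, $a\in\{1,2\}$, and $j$ denotes a suboptimal arm, $j\ge3$. The slacks $\psi_i^*=\nu^*-(r_i+\lambda^*)\mu_i$ vanish for the optimal arms, and $r^*=\nu^*-\lambda^*\eta$. Nondegeneracy means that every $\psi_j^*$ is positive, or equivalently that
$$\mu_j<\xi_j:=\frac{\nu^*}{r_j+\lambda^*}=\frac{(r_1-r_2)\mu_1\mu_2}{(r_j-r_2)\mu_2-(r_j-r_1)\mu_1}.$$

*Regret and violation:* Let $k_i(t)$ and $S_i(t)$ count the plays and the successes of arm $i$ before round $t$. Put $\Delta_i=r^*-r_i\mu_i$ and $\delta_i=\eta-\mu_i$. The expected regret and violation are
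$$\mathcal R(T)=\Big[\sum_i\Delta_i\,\mathbb E k_i(T+1)\Big]_+,\qquad \mathcal V(T)=\Big[\sum_i\delta_i\,\mathbb E k_i(T+1)\Big]_+.\tag{2}$$
These are the expressions that Saxena et al. bound in their proofs. Their definition also equates (2) with expressions in which the positive part is inside the expectation. Those are different quantities. Appendix B finds their exact asymptotics and shows that the theorems can fail for them.

## 3 Algorithm and Finite-Time Analysis

### 3.1 LinConTS

In round $t$, the algorithm does the following.

1. It draws $\theta_{i,t}\sim\mathrm{Beta}(S_i(t)+1,\,k_i(t)-S_i(t)+1)$ independently for each arm $i$.
2. If $t<N$, it takes $x_t$ to be the point mass on arm $t$ and ignores the samples. Otherwise $x_t$ is a solution of $LP(\theta_t)$, or the uniform distribution if that program is infeasible.
3. It plays $i(t)\sim x_t$ and observes the outcome.

### 3.2 Regret and Violation Upper Bounds

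Let $d$ be the Bernoulli Kullback–Leibler divergence, with $d(\mu_j,\xi_j)=\infty$ if $\xi_j\ge1$. Let $\Delta^+_{\max}$ and $\delta^+_{\max}$ be the largest of the positive parts $\Delta_i^+$ and $\delta_i^+$. The theorems of Saxena et al. are as follows.

**Theorem 1.** *For all $\gamma\in(0,1]$ and $T\ge1$,*
$$\mathcal R(T)\le\Big[\sum_{j\ge3}\frac{(1+\gamma)^2}{d(\mu_j,\xi_j)}\Delta_j^+\Big]\log T+\Delta^+_{\max}\cdot18\sqrt{2T\log2}+O\Big(\frac N{\gamma^2}\Big).$$

**Theorem 2.** *For all $\gamma\in(0,1]$ and $T\ge1$,*
$$\mathcal V(T)\le\Big[\sum_{j\ge3}\frac{(1+\gamma)^2}{d(\mu_j,\xi_j)}\delta_j^+\Big]\log T+\delta^+_{\max}\cdot18\sqrt{2T\log2}+O\Big(\frac N{\gamma^2}\Big).$$

The last term is inherited from Agrawal and Goyal (2013). As there, its implied constant may depend on the bandit instance, but not on $T$ or $\gamma$. Appendix C shows that in Theorem 1 this constant cannot be uniform in $N$.

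In the rest of this section, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\mu_1,\mu_2,r_1,r_2,\eta$ and a positive lower bound on the $\psi_j^*$. The case $T=1$ is trivial, so we take $T\ge2$.

### 3.3 LP Perturbation Analysis

Let $e_{a,t}=\theta_{a,t}-\mu_a$, $e_t=(e_{1,t},e_{2,t})$ and $|e_t|=\max_a|e_{a,t}|$. For a tolerance $\varepsilon>0$, the weight on overestimated suboptimal arms is
$$w_t=\sum_{j\ge3}x_{j,t}\,\mathbf 1\{\theta_{j,t}>\mu_j+\varepsilon\}\qquad(t\ge N).$$
In the initial rounds $t<N$ we set $w_t=1$.

**Lemma 1.** *There are a constant $\varepsilon>0$ and a linear map $A:\mathbb R^2\to\mathbb R^N$, with $\|Ae\|_1\le C|e|$, such that in every round:*

*(a) $\|x_t-x^*-Ae_t\|_1\le C(|e_t|^2+w_t)$;*

*(b) if $|e_t|\le\varepsilon$, then $x_{a,t}+w_t\ge c$ for $a=1,2$.*

*Proof.* We drop the index $t$. Define $\tilde x,\tilde\lambda,\tilde\nu$ by (1) with $\theta_1,\theta_2$ in place of $\mu_1,\mu_2$, and put $\tilde x_j=0$ and $\tilde\psi_j=\tilde\nu-(r_j+\tilde\lambda)\theta_j$. Let $A$ be the derivative of $\tilde x$ at $e=0$. By continuity, we can fix $\varepsilon$ so that $|e|\le\varepsilon$ implies
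$$\min\{\eta-\theta_1,\ \theta_2-\eta,\ \tilde\lambda\}\ge c,\qquad \tilde\psi_j\ge c-C\,\mathbf 1\{\theta_j>\mu_j+\varepsilon\}.\tag{3}$$
If $t<N$ or $|e|>\varepsilon$, both claims are trivial, because the left side of (a) is bounded.

Otherwise $\tilde x$ is feasible for $LP(\theta)$ and has value $\tilde\nu-\tilde\lambda\eta$. The optimizer $x$ has value $\tilde\nu-\tilde\lambda\,x\cdot\theta-\sum_jx_j\tilde\psi_j$. Hence
$$\tilde\lambda\,(x\cdot\theta-\eta)+\sum_{j\ge3}x_j\tilde\psi_j\le0 .$$
By (3), the nonnegative numbers $x\cdot\theta-\eta$ and $\sum_{j\ge3}x_j$ are both at most $Cw$. So $(x_1,x_2)$ satisfies the equations $x_1+x_2=1$ and $x_1\theta_1+x_2\theta_2=\eta$ up to errors $Cw$. This system has determinant $\theta_2-\theta_1\ge c$ and exact solution $(\tilde x_1,\tilde x_2)$, which gives $\|x-\tilde x\|_1\le Cw$. Now (a) follows from Taylor's theorem for $\tilde x$, and (b) from $\tilde x_a\ge c$. ∎

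### 3.4 Arm Selection Bounds

**Definition 1:** Each arm has a *table* of i.i.d. outcomes, drawn in advance, whose $n$th entry is revealed at its $n$th play. The tables are independent. Let $B_{i,n}$ be the Beta posterior given the first $n$ entries of table $i$. Let $\mathbb E_t$ and $\Pr_t$ condition on all tables and on everything that happened before round $t$. Under $\Pr_t$, the samples $\theta_{i,t}$ are independent with laws $B_{i,k_i(t)}$.

**Definition 2:** The following quantities depend only on table $i$:
$$p_{i,n}=B_{i,n}([\mu_i-\varepsilon,\mu_i+\varepsilon]),\qquad \rho_{i,n}=\frac1{p_{i,n}}-1,$$
$$W_i=1+\sum_{n\ge0}\rho_{i,n},\qquad q_{i,n}=\int(u-\mu_i)^2\,B_{i,n}(du).$$
Note that $1/p_{i,n}\le W_i$ for every $n$.

**Lemma 2.** *For every arm $i$ and every $n\ge0$,*
$$\mathbb Eq_{i,n}\le\frac1{n+2},\qquad \mathbb E\rho_{i,n}\le\frac3\varepsilon\exp(-4n\varepsilon^2/9).$$
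*In particular, $\mathbb EW_i\le C$.*

*Proof.* We drop the index $i$, and let $S$ be the sum of the first $n$ entries. The posterior has variance at most $1/(4(n+3))$. Its mean $(S+1)/(n+2)$ has mean squared error
$$\frac{n\mu(1-\mu)+(1-2\mu)^2}{(n+2)^2}\le\frac1{2(n+2)}.$$
Adding the two gives the first bound.

The posterior density is proportional to $L(u)=u^S(1-u)^{n-S}$. For $v$ strictly between $\mu$ and $u$, independence of the entries gives
$$\mathbb E\frac{L(u)}{L(v)}=\Big(\mu\frac uv+(1-\mu)\frac{1-u}{1-v}\Big)^n=\Big(1-\frac{(v-\mu)(u-v)}{v(1-v)}\Big)^n\le \exp\big(-4n|v-\mu||u-v|\big).$$
So for an interval $J$ strictly between $\mu$ and $u$, Jensen's inequality gives
$$\mathbb E\frac{L(u)}{\int_JL}\le\frac1{|J|^2}\int_J\mathbb E\frac{L(u)}{L(v)}\,dv\le\frac1{|J|}\exp\big(-4n\operatorname{dist}(\mu,J)\operatorname{dist}(u,J)\big).\tag{4}$$
Now $\rho_n=\int_{|u-\mu|>\varepsilon}L\,\big/\int_{|v-\mu|\le\varepsilon}L$, with both integrals taken within $[0,1]$. For each $u$ in the numerator, restrict the denominator to the middle third of the segment of length $\varepsilon$ from $\mu$ towards $u$. Apply (4) and integrate over $u$. ∎

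**Lemma 3.** $\displaystyle\sum_{t=1}^T\mathbb E\big[w_t+|e_t|^2\big]\le CN\log T.$

*Proof.* We begin with $w_t$. For $t\ge N$ we have $\mathbb E_tw_t=\sum_j\Pr_t(i(t)=j,\ \theta_{j,t}>\mu_j+\varepsilon)$. Let $m=\lceil9\log T/(4\varepsilon^2)\rceil$. Arm $j$ is played at most $m$ times while $k_j(t)<m$. In any other round, $\Pr_t(\theta_{j,t}>\mu_j+\varepsilon)\le\sum_{n\ge m}\rho_{j,n}$. Therefore
$$\mathbb E\Big[\sum_{t\le T}w_t\,\Big|\,\text{tables}\Big]\le Z:=N+\sum_{j\ge3}\Big(m+T\sum_{n\ge m}\rho_{j,n}\Big).\tag{5}$$
Lemma 2 gives $\mathbb EZ\le CN\log T$. Moreover, $Z$ does not depend on tables 1 and 2.

Next we bound $e_{1,t}^2$. Write $p_a,\rho_a,q_a$ for the values at $n=k_a(t)$. The event $|e_t|\le\varepsilon$ has conditional probability $p_1p_2$, so Lemma 1(b) gives
$$p_1p_2\le C\,\mathbb E_t\big[\mathbf 1\{i(t)=1\}+w_t\big].$$
Multiply by $q_1/(p_1p_2)$. Since $q_1\le1$, we have $q_1/p_1\le q_1+\rho_1\le W_1$. Hence
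$$\mathbb E_te_{1,t}^2=q_1\le C\,W_2\,\mathbb E_t\big[(q_1+\rho_1)\mathbf 1\{i(t)=1\}+W_1w_t\big].$$
Each value of $k_1(t)$ occurs in at most one round with $i(t)=1$. Summing over $t$, and using (5) and the independence of the tables, we obtain
$$\sum_{t\le T}\mathbb Ee_{1,t}^2\le C\,\mathbb EW_2\Big(\sum_{n<T}\mathbb E[q_{1,n}+\rho_{1,n}]+\mathbb EW_1\,\mathbb EZ\Big).$$
By Lemma 2, this is at most $CN\log T$. The same argument applies to arm 2. ∎

**Lemma 4.** $\displaystyle\sum_{i=1}^N\big|\mathbb Ek_i(T+1)-Tx_i^*\big|\le CN\log T.$

*Proof.* We have $\mathbb Ek_i(T+1)=\sum_{t\le T}\mathbb Ex_{i,t}$. By Lemmas 1(a) and 3, it suffices to show that $\sum_{t\le T}|\mathbb Ee_{a,t}|\le CN\log T$ for $a=1,2$. Fix $a$, and write
$$x_a^*e_{a,t}=\frac{(k_a(t)+2)\,e_{a,t}}t+g_te_{a,t},\qquad g_t=x_a^*-\frac{k_a(t)+2}t.\tag{6}$$
The formula for the posterior mean and Wald's identity, $\mathbb ES_a(t)=\mu_a\mathbb Ek_a(t)$, give
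$$\mathbb E[(k_a(t)+2)e_{a,t}]=\mathbb E[S_a(t)+1-\mu_a(k_a(t)+2)]=1-2\mu_a .$$
Thus $x_a^*|\mathbb Ee_{a,t}|\le1/t+\mathbb Ee_{a,t}^2+\mathbb Eg_t^2$, and only the last term remains to be summed.

Put $b_s=x_a^*-x_{a,s}$. Then
$$tg_t=(x_a^*-2)+\sum_{s<t}\big(x_{a,s}-\mathbf 1\{i(s)=a\}\big)+\sum_{s<t}b_s .$$
The first sum is a martingale with increments bounded by 1, so its second moment is at most $t$. For the second sum we use Hardy's inequality (Hardy et al., 1952, Theorem 326), which states that $\sum_{t\le T}(t^{-1}\sum_{s\le t}|b_s|)^2\le4\sum_{t\le T}b_t^2$. Lemma 1(a) gives $b_t^2\le C(|e_t|^2+w_t)$. By Lemma 3,
$$\sum_{t\le T}\mathbb Eg_t^2\le C\log T+C\sum_{t\le T}\mathbb Eb_t^2\le CN\log T.\tag{7}$$
This proves the lemma. ∎

### 3.5 Proof of Regret and Violation Bounds

We have $\sum_i\Delta_ix_i^*=\sum_i\delta_ix_i^*=0$ and $|\Delta_i|,|\delta_i|\le1$. Lemma 4 therefore gives
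$$\max\{\mathcal R(T),\mathcal V(T)\}\le CN\log T\le\beta\sqrt T+2CN\log\frac{2CN}\beta\qquad\text{for every }\beta>0.\tag{8}$$
The second inequality is $\log z\le z$ at $z=\beta\sqrt T/(2CN)$.

**Proof of regret bound:** Note that $\Delta^+_{\max}\ge\Delta_2=\lambda^*(\mu_2-\eta)>0$. Take $\beta=18\sqrt{2\log2}\,\Delta_2$ in (8). The last term of (8) is then a constant of the instance, so it is $O(N/\gamma^2)$ for $\gamma\le1$. The logarithmic term of Theorem 1 is nonnegative, and the theorem follows. ∎

**Proof of violation bound:** Since $\delta^+_{\max}\ge\delta_1>0$, the same argument with $\beta=18\sqrt{2\log2}\,\delta_1$ proves Theorem 2. ∎

## 4 Related Work

The algorithm, the two theorems and the dual thresholds $\xi_j$ are due to Saxena et al. (2020). We know of no other earlier proof of these theorems.

Several ideas used above have precedents. Charging bad rounds to plays of an optimal arm through posterior odds comes from Agrawal and Goyal (2013), as does the split after $O(\log T)$ plays in (5). Wang and Chen (2018) treated several optimal arms that must be sampled accurately at once. Perrault et al. (2020) corrected that analysis for the dependence between counts and outcomes, and our variables $W_i$ follow their approach. Applying Jensen's inequality to the denominator of a posterior is a familiar device in Bayesian asymptotics (Ghosal et al., 2000). Linearizing an estimated allocation is standard for response-adaptive designs, where limit theorems like the one in Appendix B also appear (Hu and Zhang, 2004). The table model is described by Lattimore and Szepesvári (2020).

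Logarithmic bounds based on LP structure are known for other algorithms under cost or budget constraints (Flajolet and Jaillet, 2015; Burnetas et al., 2017). Ben Yahmed (2026) obtains logarithmic regret and $\tilde O(\sqrt T)$ violation for an optimistic LP algorithm. Ben Yahmed et al. (2025) study the trade-off between the two metrics when positive parts are taken in every round, which excludes the cancellation used in Lemma 4.

## 5 Conclusions and Further Work

LinConTS tracks the optimal allocation to within $O(N\log T)$ plays in expectation, and this implies both bounds of Saxena et al. We have not optimized the constant in Lemma 4. It would be useful to find the exact logarithmic coefficient contributed by the optimal arms, and to extend the argument to several constraints.

## References

- Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*. arXiv:1209.3353.
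- Ben Yahmed, A. (2026). Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010.
- Ben Yahmed, A., El Ferchichi, H., Abeille, M. and Perchet, V. (2025). Multi-armed bandits with minimum aggregated revenue constraints. arXiv:2510.12523.
- Burnetas, A., Kanavetas, O. and Katehakis, M. N. (2017). Asymptotically optimal multi-armed bandit policies under a cost constraint. *Probability in the Engineering and Informational Sciences* 31.
- Ferreira, K. J., Simchi-Levi, D. and Wang, H. (2018). Online network revenue management using Thompson sampling. *Operations Research* 66.
- Flajolet, A. and Jaillet, P. (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv preprint.
- Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
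- Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.
- Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. *Annals of Statistics* 32.
- Kaufmann, E., Korda, N. and Munos, R. (2012). Thompson sampling: an asymptotically optimal finite-time analysis. *ALT*. arXiv:1205.4217.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Perrault, P., Boursier, E., Perchet, V. and Valko, M. (2020). Statistical efficiency of Thompson sampling for combinatorial semi-bandits. *NeurIPS*. arXiv:2006.06613.
- Saxena, V., Gonzalez, J. E. and Jaldén, J. (2020). Thompson sampling for linearly constrained bandits. *AISTATS*. arXiv:2004.09258.
- Wang, S. and Chen, W. (2018). Thompson sampling for combinatorial semi-bandits. *ICML*. arXiv:1803.04623.

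## Appendix A

The coefficient of $\log T$ in Theorems 1 and 2 is also valid arm by arm. The theorems do not require this, but the same tools prove it. In this appendix, constants may depend on the whole instance.

**Proposition A.** *If $i\ge3$, $\xi_i<1$ and $\gamma\in(0,1]$, then*
$$\mathbb Ek_i(T+1)\le\frac{(1+\gamma)^2\log T}{d(\mu_i,\xi_i)}+\frac C{\gamma^2}.$$

*Proof.* We consider only rounds $N\le t\le T$, which loses at most one play. We use two preliminary facts.

First, after $S$ successes in $n$ plays, the posterior mass of $(z,1]$ equals $\Pr(\mathrm{Bin}(n+1,z)\le S)$. By Chernoff's bound,
$$B_n((z,1])\le \exp(-n\,d(y,z))\qquad\text{if } S\le yn\text{ and }y<z.\tag{9}$$
Take $y=\mu+h/2$ and $z=\mu+h$. The inequalities of Hoeffding and Pinsker, together with symmetry, give $\mathbb EB_n(|u-\mu|>h)\le4\exp(-nh^2/2)$.

Second, let $l$ be an arm and $I$ a set of other arms. Let $D_t$ be an event determined by the round-$t$ samples of the arms outside $I\cup\{l\}$. Suppose that $x_{l,t}\ge c$ whenever $D_t$ holds, $\theta_{l,t}\in J$, and the samples of the arms in $I$ are within $\varepsilon$ of their means. Then
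$$\Pr\nolimits_t(i(t)=l)\ge c\,\Pr\nolimits_t(D_t)\,B_{l,k_l(t)}(J)\Big/\prod_{l'\in I}W_{l'}.$$
Summing over the plays of $l$ as in Lemma 3 gives, for any Borel set $U$,
$$\sum_t\Pr(D_t,\ \theta_{l,t}\in U)\le C\sum_{n\ge0}\mathbb E\frac{B_{l,n}(U)}{B_{l,n}(J)}.\tag{10}$$

*Step 1: the optimal arms are rarely inaccurate.* Let $0<h\le\varepsilon$. Apply (10) with $l=a$, with $I$ the set of all other arms, and with $D_t$ the sure event. Take $J=[\mu_a-\varepsilon,\mu_a+\varepsilon]$ and $U=\{u:|u-\mu_a|>h\}$. The hypothesis holds by Lemma 1(b), and the ratio in (10) is at most $B_{a,n}(U)+\rho_{a,n}$. Hence $\sum_t\Pr(|e_t|>h)\le C/h^2$.

*Step 2: suboptimal samples rarely exceed their thresholds by much.* Let $D_t=\{|e_t|\le h\}$ and $s_l=(r_l+\lambda^*)\theta_{l,t}-\nu^*$. On $D_t$ we have $|s_1|,|s_2|\le Ch$. The objective of $LP(\theta_t)$ at a feasible $x$ is
$$r^*+\sum_lx_ls_l-\lambda^*(x\cdot\theta_t-\eta).\tag{11}$$
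Suppose that $D_t$ holds and $\theta_{j,t}\ge\xi_j+Kh$, so that $s_j\ge\lambda^*Kh$. Suppose also that the other suboptimal samples are within $\varepsilon$ of their means. Their $s_l$ are then negative, by (3) at $e=0$.

Mix arm $j$ with an optimal arm so that the constraint is tight. By (3), this puts weight at least $c$ on $j$. Comparing this mixture with $x_t$ in (11) gives $cs_j-Ch\le x_{j,t}s_j+Ch$. For a large constant $K$, it follows that $x_{j,t}\ge c/2$.

Apply (10) with $l=j$, with $I$ the other suboptimal arms, and with $J=[\xi_j+Kh,\xi_j+2Kh]$ and $U=(\xi_j+3Kh,1]$. We may assume that $U$ is nonempty. By (4),
$$\sum_t\Pr(D_t,\ \theta_{j,t}>\xi_j+3Kh)\le\frac Ch\sum_{n\ge0}\exp\big(-4n(\xi_j-\mu_j)Kh\big)\le\frac C{h^2}.$$

*Step 3: in the remaining rounds, playing arm $i$ requires a large sample.* In these rounds $D_t$ holds and $s_l\le Ch$ for every $l$. Let $(\lambda',\nu')$ be a dual solution of $LP(\theta_t)$, and put $f(u)=\nu'-\nu^*-(\lambda'-\lambda^*)u$. Then $s_l\le f(\theta_{l,t})$, with equality if $x_{l,t}>0$. In particular, $f(\theta_{a,t})\ge-Ch$ for $a=1,2$. Strong duality and (11) give $f(\eta)\le Ch$.

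The points $\theta_{1,t}$ and $\theta_{2,t}$ lie on opposite sides of $\eta$, at distance at least $c$. So the slope of $f$ is at most $Ch$ in absolute value, and $f\ge-Ch$ on $[0,1]$. Thus $x_{i,t}>0$ forces $\theta_{i,t}>z:=\xi_i-Ch$.

*Step 4: counting.* Let $y=\mu_i+h$, or $y=0$ if $\mu_i=0$. Choose $h$ to be a small constant times $\gamma$, so that $y<z$ and
$$d(y,z)\ge d(\mu_i,\xi_i)-Ch\ge d(\mu_i,\xi_i)/(1+\gamma)^2.$$
At most $1+\log T/d(y,z)$ plays of arm $i$ have $k_i(t)<\log T/d(y,z)$. By Hoeffding's inequality, the expected number of plays with $S_i(t)>yk_i(t)$ is at most $C/h^2$. In any round where neither condition holds, (9) gives $\Pr_t(\theta_{i,t}>z)\le1/T$. Adding the rounds discarded in Steps 1 and 2 completes the proof. ∎

## Appendix B

We now take the positive part inside the expectation. Fix the instance, and let
$$X_T=\sum_{t\le T}\sum_i\delta_ix_{i,t},\qquad Y_T=\sum_{t\le T}\sum_i\Delta_ix_{i,t},\qquad\sigma^2=\sum_ax_a^*\mu_a(1-\mu_a).$$
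The metrics (2) are $[\mathbb EY_T]_+$ and $[\mathbb EX_T]_+$.

**Proposition B.** *As $T\to\infty$,*
$$\mathbb E\big[[X_T]_+\big]\sim\sigma\sqrt{T/\pi},\qquad \mathbb E\big[[Y_T]_+\big]\sim\lambda^*\sigma\sqrt{T/\pi}.$$

*Proof.* Write $\approx$ for equality up to $o(\sqrt T)$ in $L^1$. Since $\Delta_i=\psi_i^*-\lambda^*\delta_i$, Lemma 4 gives $Y_T\approx-\lambda^*X_T$. Differentiating $\tilde x\cdot\theta=\eta$ gives $\mu\cdot Ae=-\sum_ax_a^*e_a$. Lemmas 1 and 3, followed by (6) and (7), then give
$$X_T\approx\sum_{t\le T}\sum_ax_a^*e_{a,t}\approx\sum_{t\le T}\frac1t\sum_a(k_a(t)+2)e_{a,t}.$$
Let $M_t=\sum_a(S_a(t)-\mu_ak_a(t))$. Given the past, the last inner sum has mean $M_t+O(1)$ and variance at most $t$. By orthogonality of martingale differences,
$$X_T\approx\sum_{t\le T}\frac{M_t}t=\sum_{s<T}H_s(M_{s+1}-M_s),\qquad H_s=\sum_{t=s+1}^T\frac1t .$$
Here $H_s\le\log T$ and $\sum_sH_s^2\sim T\int_0^1\log^2u\,du=2T$.

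Given the past and $x_s$, the increment $M_{s+1}-M_s$ is centred, is bounded by 1, and has variance $\sum_ax_{a,s}\mu_a(1-\mu_a)$. By (7) and the Cauchy–Schwarz inequality, $\sum_s\mathbb E|x_{a,s}-x_a^*|=O(\sqrt{T\log T})$. Hence the terms $H_s(M_{s+1}-M_s)/\sqrt T$ are uniformly $o(1)$, and the sum of their conditional variances tends to $2\sigma^2$ in $L^1$.

Under these two conditions, the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) states that their sum converges in law to $\mathcal N(0,2\sigma^2)$. The sum is bounded in $L^2$, so the means of its positive and negative parts both converge to $\sigma/\sqrt\pi$. ∎

For example, take $N=2$, $\eta=1/2$, $\mu=(0.495,0.505)$ and $r=(1,1/2)$. Then $\sigma/\sqrt\pi>0.28$, whereas $18\sqrt{2\log2}\,\delta^+_{\max}<0.11$ and $\Delta^+_{\max}=\lambda^*\delta^+_{\max}$. So both theorems would be false with the positive part inside the expectation.

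## Appendix C

The remainder in (8) has order $N\log N$ when arms are added with fixed gaps. In Theorem 1, this order is unavoidable.

**Proposition C.** *There are instances with two fixed optimal arms and $N-2$ copies of a fixed suboptimal arm, and horizons $T_N$, for which $\mathcal R(T_N)$ exceeds the first two terms of Theorem 1 by $\Omega(N\log N)$.*

*Proof.* The count in (5) applies to any arm and any tolerance. So there is an absolute constant $C_0$ such that an arm with mean at most $1/8$ is played with a sample above $1/4$ at most $C_0\log T$ times in expectation. Put $K=15(C_0+2)$, $b=1/(24K)$ and $T=\lfloor KN\log N\rfloor$, with $N$ large. Take
$$\eta=\tfrac12,\qquad(\mu_1,r_1)=(b,1),\qquad(\mu_2,r_2)=(1,b/2),\qquad(\mu_j,r_j)=(r^*,1),$$
where $r^*\in(b/2,b)$ is the value of the optimal mixture of arms 1 and 2. Then $\xi_j=b>\mu_j$ and $\Delta_j=0$. The first two terms of Theorem 1 are therefore $O(\sqrt{N\log N})$.

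In every round, at least $N/2$ suboptimal arms have had at most $3K\log N$ plays. Each of them has a sample above $2b$ with conditional probability at least $(1-2b)^{3K\log N+1}\ge\frac12N^{-1/2}$. Hence $\theta^\circ_t=\max_{l\ne2}\theta_{l,t}$ exceeds $2b$ except with probability at most $\exp(-\sqrt N/4)$.

All arms other than arm 2 have the same reward value, so an LP solution uses only the one with the largest sample. Infeasible rounds contribute at most $T/N$ expected plays of arm 1. The count in (5), with tolerance $b$, now gives $\mathbb Ek_1(T+1)=O(\log N)$.

Since $\mu_2=1$, the event $\theta_{2,t}>3/4$ has probability at least $1/4$. So in each round $t\ge N$, with probability at least $1/5$, both $\theta_{2,t}>3/4$ and $\theta_t^\circ>2b$ hold. The LP then gives the arm attaining $\theta^\circ_t$ the largest feasible weight, which is at least $1/3$. If also $\theta^\circ_t\le1/4$, feasibility forces $x_{2,t}\ge1/3$.

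Thus, with probability at least $1/15$, the round plays either arm 2 or another arm whose sample exceeds $1/4$. For large $N$ it follows that
$$\mathbb Ek_2(T+1)\ge\frac{T-N}{15}-C_0N\log T\ge N\log N,$$
and so $\mathcal R(T)\ge\Delta_2N\log N-O(\log N)$. ∎
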